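# Dimension-free stability of weak barycenters near log-concave distributions

Claude

*Autonomous unpublished manuscript*

## Abstract

A weak barycenter of centered probability distributions is a common lower bound for them in convex order, and represents a latent variable that they share. We ask whether inputs that are all close to one distribution $\rho$ must have a weak barycenter close to $\rho$, uniformly in the dimension. This is false for general isotropic $\rho$. We prove that it is true for every isotropic log-concave $\rho$ on $\mathbb R^d$: if the weak transport costs from $\rho$ to the inputs add up to $\varepsilon d$, then some weak barycenter lies within squared Wasserstein distance $8\varepsilon^{1/3}d$ of $\rho$. The inputs and their number are arbitrary. Stability also holds when $\rho$ has i.i.d. coordinates. The Gaussian case is a recent inequality of Courtade, and we show that this inequality characterises the Gaussian. Our main tool is a localisation theorem in which the dimension of the pieces is controlled by the size of the constraints rather than by their number.

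## 1 Introduction

Optimal transport offers several ways of summarising a family of probability distributions. The Wasserstein barycenter [1] is their metric average. The *weak barycenter* of Cazelles, Tobar and Fontbona [9], built on optimal weak transport (OWT) [16], retains instead what they have in common. After centering, it is the law of a latent variable from which each input is obtained by adding conditionally centered noise.

A Dirac mass is always a weak barycenter, so the notion is informative only when larger ones exist. We consider the most favourable situation: *if all the inputs are perturbations of one distribution $\rho$, does some weak barycenter resemble $\rho$?* Convex order is an exact constraint, and the answer can be negative. Two centered distributions on distinct lines through the origin share only $\delta_0$, however small the angle between the lines. In high dimension, a well-conditioned covariance does not remove the difficulty. We will see two inputs at Wasserstein distance at most $1$, one of them isotropic, whose weak barycenters all lose half of the total variance $d$.

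Our main result is that this cannot happen when $\rho$ is isotropic and log-concave. If the total squared perturbation is a small fraction of the variance of $\rho$, then so is the squared distance from $\rho$ to the nearest weak barycenter. The estimate depends neither on the dimension nor on the number of inputs, which may be discrete or degenerate. It follows that a shared latent variable carries almost all the variance of $\rho$, and that the fixed-point algorithm of [9], started near $\rho$, does not collapse.

To our knowledge, a dimension-free bound of this type was previously available only for Gaussian $\rho$, through the work of Courtade [12]. We prove that his inequality fails for every non-Gaussian $\rho$ when $d\ge2$, and that no constant factor restores it over the log-concave class. We therefore follow a different route, in which a small portion of each input is set aside to absorb the perturbation.

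**Organisation of the paper.** Sec. 2 collects definitions and earlier results. Sec. 3 states the stability theorem, its limits and its consequences. Sec. 4 presents the localisation theorem behind it, and Sec. 5 lists the questions left open. Proofs are given in the Appendix.

## 2 Background: weak barycenters and their stability

We write $|\cdot|$ for the Euclidean and Hilbert–Schmidt norms, $\|\cdot\|$ for $L^2$ norms, and $\mathrm{Var}(\mu)$ for the trace of the covariance of $\mu$. A distribution is *isotropic* if it is centered with identity covariance. It is *log-concave* if it has a log-concave density on the affine hull of its support. The dimension of that hull is denoted by $\dim\mu$.

**Optimal weak transport.** The convex order $\eta\le_c\nu$ means that $\int\phi\,d\eta\le\int\phi\,d\nu$ for every convex $\phi$. For a random vector $Z$, the notation $Z\le_c\nu$ refers to its law. We use the following description of the quadratic OWT cost $V$.

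**Theorem 1** ([15]; [3], Theorem 1.4). *For $\rho,\nu\in\mathcal P_2(\mathbb R^d)$, there is a $1$-Lipschitz map $S_\rho^\nu:\mathbb R^d\to\mathbb R^d$ such that $S_\rho^\nu\#\rho\le_c\nu$ and*
$$V(\rho|\nu)=\min_{\eta\le_c\nu}W_2^2(\rho,\eta)=\int|x-S_\rho^\nu(x)|^2\,d\rho(x).$$

**Weak barycenters.** Given positive weights $\lambda_i$ summing to one, the weak barycenters of $\nu_1,\dots,\nu_n\in\mathcal P_2(\mathbb R^d)$ are the minimisers of $\mu\mapsto\sum_i\lambda_iV(\mu|\nu_i)$. By [9, Proposition 2], centering the inputs only translates these minimisers. *All inputs are assumed centered from now on.* The same proposition identifies the set of weak barycenters as
$$\mathcal B=\{\mu:\ \mu\le_c\nu_i\ \text{ for } i=1,\dots,n\}.$$
For a reference distribution $\rho\in\mathcal P_2(\mathbb R^d)$, we compare
$$D(\rho)=\min_{\mu\in\mathcal B}W_2(\rho,\mu)\qquad\text{and}\qquad \mathcal E(\rho)=\sum_{i=1}^nV(\rho|\nu_i)\le\sum_{i=1}^nW_2^2(\rho,\nu_i).$$
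With equal weights, $\mathcal E/n$ is the objective of the weak barycenter problem. Our question is thus whether a near-minimiser must be near a minimiser.

**Earlier stability results.** Quantitative stability is known for Wasserstein barycenters [8] and for the projection associated with a single convex-order constraint [2, 20]. The latter results do not address the intersection of several constraints. Martingale transport itself is unstable when $d\ge2$ [7]. Krannich [23] developed multi-marginal and dual formulations of the weak barycenter problem. The closest result to ours is the following, where $\gamma$ is the standard Gaussian.

**Theorem 2** (Courtade [12], Theorem 3). *Any centered $\eta_1,\dots,\eta_n\in\mathcal P_2(\mathbb R^d)$ have a common lower bound $\mu$ in convex order with $W_2^2(\gamma,\mu)\le\sum_iW_2^2(\gamma,\eta_i)$.*

Taking $\eta_i=S_\gamma^{\nu_i}\#\gamma$ gives
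$$D(\gamma)^2\le\mathcal E(\gamma).\tag{1}$$
For another reference $\rho$, combining Eq. (1) with the triangle inequality leaves a term $W_2(\rho,\gamma)$, which does not vanish with the perturbation.

## 3 Stability of weak barycenters

### 3.1 Main result

**Theorem 3.** *Let $d,n\ge1$ and let $\nu_1,\dots,\nu_n\in\mathcal P_2(\mathbb R^d)$ be centered.*

*i) Let $\rho$ be isotropic and log-concave, and set $\varepsilon=\mathcal E(\rho)/d$. Then*
$$D(\rho)^2\le8\,\varepsilon^{1/3}d\qquad\text{and}\qquad\max_{\mu\in\mathcal B}\mathrm{Var}(\mu)\ge(1-8\,\varepsilon^{1/4})\,d.$$

*ii) Let $\rho$ be an $L$-Lipschitz image of a standard Gaussian of any finite dimension. Suppose that $\theta\le_c\rho$ for some isotropic log-concave $\theta$. Then*
$$D(\rho)^2\le11\,L\sqrt{\mathrm{Var}(\rho)\,\mathcal E(\rho)}.$$

In the latent variable model of [9], $\mathrm{Var}(\mu)$ is the variance explained by the common factor. Part i) shows that it approaches the variance of $\rho$ as $\varepsilon\to0$. By linear equivariance of $\mathcal B$, the statement extends to any invertible covariance $\Sigma$, provided lengths are measured by $|\Sigma^{-1/2}x|$.

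The inputs need not be close to each other. Suppose that $\rho$ is a weak barycenter of some centered family $\nu_1',\dots,\nu_n'$. Then $\mathcal E(\rho)\le\sum_iW_2^2(\nu_i',\nu_i)$ by Lemma 1 in the Appendix. Hence *every isotropic log-concave weak barycenter persists under small perturbations of the inputs*.

Part ii) improves the exponent for references such as the uniform distribution on a cube. It does not require $\rho$ to be log-concave, and by approximation it covers discrete and heavy-tailed product distributions.

**Corollary 1.** *Let $\kappa$ be a centered distribution on $\mathbb R$ with variance one. There is a function $\omega_\kappa$, tending to $0$ at $0$, such that for all $d$, $n$ and all centered inputs,*
$$D(\kappa^{\otimes d})^2\le d\,\omega_\kappa\big(\mathcal E(\kappa^{\otimes d})/d\big).$$

### 3.2 Limits of stability

The next examples show that isotropy alone is insufficient, that the sum in $\mathcal E$ cannot be replaced by an average or a maximum, and that the exponent $1/3$ cannot be raised to $1$.

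**Proposition 1.**

*i) For every $d\ge2$, there are an isotropic $\rho$ and two inputs with $\mathcal E(\rho)\le1$ and $D(\rho)^2\ge d/12$. All their weak barycenters have variance at most $d/2$.*

*ii) For every isotropic $\rho$, there are $d$ inputs with $W_2(\rho,\nu_i)\le1$ and $\mathcal B=\{\delta_0\}$.*

*iii) For $d=n=2$, there is a sequence of isotropic log-concave references and of inputs along which $0<\mathcal E\to0$ and $D^2\ge c\,\mathcal E\log^2(1/\mathcal E)$, for a constant $c>0$.*

Inequality (1) itself is specific to the Gaussian, even for two inputs.

**Theorem 4.** *Let $d\ge2$ and let $\rho\in\mathcal P_2(\mathbb R^d)$ be centered. The inequality $D(\rho)^2\le\mathcal E(\rho)$ holds for every pair of centered inputs if and only if $\rho=\mathcal N(0,\sigma^2I)$ for some $\sigma\ge0$.*

The "if" direction is Courtade's theorem. Our contribution is the converse.

### 3.3 Consequences for the fixed-point algorithm and for convex sets

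Algorithm 1 of [9] iterates $\mu_{k+1}=\big(\sum_i\lambda_iS_{\mu_k}^{\nu_i}\big)\#\mu_k$. Since $\delta_0$ minimises the objective, a decrease of the objective does not show that the iterates keep any information. Theorem 3 gives this guarantee.

**Corollary 2.** *In the setting of Theorem 3 i), for every $\mu_0\in\mathcal P_2(\mathbb R^d)$,*
$$\sup_kW_2(\mu_k,\rho)\le W_2(\mu_0,\rho)+6\,\varepsilon^{1/6}\sqrt d.$$

Courtade derived from Theorem 2 that the Gaussian mean squared distance to symmetric convex sets is subadditive under intersection [12, Corollary 4]. The same deduction now gives a statement for every log-concave distribution. Here $P_K$ is the metric projection onto $K$.

**Corollary 3.** *Let $X$ be isotropic and log-concave. Let $K_1,\dots,K_n$ be nonempty closed convex sets with $\mathbb EP_{K_i}(X)=0$, as is the case when $X$ and the sets are symmetric. Then*
$$\mathbb E\,\mathrm{dist}^2\Big(X,\bigcap_iK_i\Big)\le8\,d^{2/3}\Big(\sum_i\mathbb E\,\mathrm{dist}^2(X,K_i)\Big)^{1/3}.$$

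## 4 Construction via localisation

Let $X\sim\rho$ and $X_i=S_\rho^{\nu_i}(X)$. For any $\sigma$-field $\mathcal F$ and any $s\in(0,1)$,
$$(1-s)\,\mathbb E[X|\mathcal F]=(1-s)\,\mathbb E[X_i|\mathcal F]+s\,\mathbb E\big[\tfrac{1-s}{s}(X-X_i)\,\big|\,\mathcal F\big].\tag{2}$$
We always have $\mathbb E[X_i|\mathcal F]\le_c\nu_i$. If the last conditional expectation is also dominated by $\nu_i$ for each $i$, then the law of the left-hand side is a weak barycenter. We therefore need a $\sigma$-field that achieves this while almost determining $X$.

Classical localisation [25, 14] would make those last terms vanish. That imposes $nd$ scalar constraints and allows pieces of dimension about $nd$, which is of no use here. Asking only for domination is much cheaper.

Let $K\subset\mathbb R^q$ be a closed ball centered at the origin, let $\varphi:K\to\mathbb R$ be continuous, and let $\pi$ be the probability measure on $K$ with density proportional to $e^{-\varphi}$. Denote by $\mathcal L_\varphi$ the set of probability measures $m$ on $K$ such that $e^\varphi m$, once normalised, is log-concave.

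**Theorem 5.** *Let $f_1,\dots,f_n:K\to\mathbb R^d$ be continuous with $\int f_i\,d\pi=0$, and let $\theta$ be isotropic and log-concave on $\mathbb R^d$. There is a random element $\mathbf m$ of $\mathcal L_\varphi$ such that $\mathbb E\,\mathbf m=\pi$,*
$$\int f_i\,d\mathbf m\le_c\nu_i\quad\text{for all }i,\qquad\text{and}\qquad\mathbb E\dim\mathbf m\le30\sum_{i=1}^n\Big(\|f_i\|_{L^2(\pi)}+\sqrt{V(\theta|\nu_i)}\Big)^2.$$

The proof splits $\pi$ together with $n$ copies of $\theta$, one held in reserve for each input. Every change in the mean of $f_i$ is matched by a tilt of the $i$-th reserve. Splitting can continue as long as the dimension of the piece exceeds the total number of small covariance eigenvalues of the reserves. A log-determinant potential shows that this number stays small.

Several ingredients come from earlier work. The extremal approach to localisation is due to Fradelizi and Guédon [14], and decompositions into low-dimensional convex pieces are central in Gromov's waist theorem [17]. Linear tilts controlled by a covariance potential come from Eldan's stochastic localisation [13], and Klartag [22] used tilts restricted to preserve constraints. The dimension count is in the spirit of Beck and Fiala [4]. Our constants rely on two recent inequalities, due to Letwin [24] and to Chen and Klartag [10], which are stated in Appendix A.

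## 5 Discussion

We have shown that weak barycenters are stable, uniformly in the dimension and in the number of inputs, around isotropic log-concave distributions and distributions with i.i.d. coordinates. This also gives a quantitative sufficient condition for the existence of non-Dirac weak barycenters, an issue raised in [9].

Two questions remain open. i) We have not determined the optimal modulus in Theorem 3 i). Our upper bound has order $\varepsilon^{1/3}$, while our examples give $\varepsilon\log^2(1/\varepsilon)$. ii) We control the distance from a structured reference to $\mathcal B$. We do not know whether the whole set $\mathcal B$ is stable in Hausdorff distance, uniformly in $d$, around any given number of distinct isotropic log-concave inputs.

## Appendix A. Auxiliary results

### A.1 Convex order

**Lemma 1.** *Let $\rho,\nu\in\mathcal P_2(\mathbb R^d)$.*

*a) On any probability space, the set $C_\nu=\{Z\in L^2:Z\le_c\nu\}$ is convex and stable under conditional expectation. If $X\sim\rho$ and $Z\in C_\nu$, then $\|S_\rho^\nu(X)-Z\|\le\|X-Z\|$.*

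*b) If $\theta\le_c\rho$, then $V(\theta|\nu)\le V(\rho|\nu)$.*

*c) The set $\mathcal B$ contains $\delta_0$ and is $W_2$-compact. The functions $D$ and $V(\cdot|\nu)$ are $W_2$-continuous.*

*d) If $\mu\le_c\nu$, then every closed convex set carrying $\nu$ also carries $\mu$.*

*Proof.* a) The first claim is Jensen's inequality. By Theorem 1, $S_\rho^\nu(X)$ is the point of the convex set $C_\nu$ nearest to $X$, which gives the second.

b) Strassen's theorem provides $X'\sim\theta$ and $X\sim\rho$ with $\mathbb E[X|X']=X'$. The vector $\mathbb E[S_\rho^\nu(X)|X']$ belongs to $C_\nu$ and is within $\sqrt{V(\rho|\nu)}$ of $X'$ in $L^2$.

c) The inputs are centered, so $\delta_0\in\mathcal B$. Testing with $(|x|^2-r)_+$ shows that $\mathcal B$ has uniformly integrable second moments. It is closed because convex order can be tested with Lipschitz convex functions. Finally, $D$ and $\sqrt{V(\cdot|\nu)}$ are distances to sets.

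d) Test with the distance to the set. ∎

### A.2 Log-concave distributions

Log-concave distributions form a weakly closed class [5]. We also use the following three results.

**Theorem 6** ([24], Theorem 1.2). *If $\xi$ is isotropic and log-concave and $M$ is a symmetric matrix, then $\mathrm{Var}\langle M\xi,\xi\rangle\le8|M|^2$.*

Call a log-concave distribution *regular* if it has a density $e^{-U}$ on a bounded open convex set, where $U$ is smooth and bounded together with all its derivatives. Regular isotropic distributions are $W_2$-dense among isotropic log-concave ones [10, end of Section 3].

**Theorem 7** ([10], Theorem 1.5; existence and regularity from [11, 21]). *Let $\rho$ be a regular isotropic log-concave distribution on $\mathbb R^d$. There is a smooth $\varphi:\mathbb R^d\to\mathbb R$ with positive definite Hessian such that $e^{-\varphi}$ is a probability density, $\nabla\varphi\#(e^{-\varphi}dy)=\rho$, and*
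$$\int|\nabla^2\varphi|^2e^{-\varphi}\,dy\le2d.$$

Lastly, let $m$ be a probability measure with density $e^{-\varphi-W}$ on a bounded open convex subset of $\mathbb R^k$. Assume that $W$ is convex and that $\varphi\in C^2(\mathbb R^k)$ has positive definite Hessian. The Brascamp–Lieb inequality [6, Theorem 4.1] gives, for Lipschitz $g$,
$$\mathrm{Var}_m(g)\le\int\langle(\nabla^2\varphi)^{-1}\nabla g,\nabla g\rangle\,dm.\tag{3}$$
This standard form follows by smooth convex approximation of $W$, whose Hessian can only decrease the bound.

## Appendix B. Proofs of Section 3

We use Theorem 5, which is proved independently in Appendix C. For a vector-valued map $T$, write $\mathrm{Var}_m(T)=\int|T-\int T\,dm|^2\,dm$.

**Lemma 2.** *Let $m\in\mathcal L_\varphi$ and $k=\dim m$.*

*i) If $\varphi$ is as in Theorem 7, then $\mathrm{Var}_m(\nabla\varphi)\le\sqrt k\int|\nabla^2\varphi|\,dm$.*

*ii) If $e^{-\varphi}$ is the standard Gaussian density and $T$ is $L$-Lipschitz, then $\mathrm{Var}_m(T)\le L^2k$.*

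*Proof.* The case $k=0$ is trivial. Otherwise, $m$ has a density $e^{-\varphi-W}$ on its affine hull, with $W$ convex. We apply Eq. (3) on this hull to each coordinate of the map.

In case ii), the restriction of $T$ to the hull has, almost everywhere, a differential of rank at most $k$ and operator norm at most $L$. This gives the bound.

In case i), let $H=\nabla^2\varphi$, and let the columns of the $d\times k$ matrix $Q$ be an orthonormal basis of the directions of the hull. Then
$$\mathrm{Var}_m(\nabla\varphi)\le\int\mathrm{tr}\big(HQ(Q^\top HQ)^{-1}Q^\top H\big)\,dm=\int\mathrm{tr}(H\Pi)\,dm,$$
where $\Pi=H^{1/2}Q(Q^\top HQ)^{-1}Q^\top H^{1/2}$. This is an orthogonal projection of rank $k$, so $\mathrm{tr}(H\Pi)\le\sqrt k\,|H|$. ∎

*Proof of Theorem 3.* In case i), Lemma 1 c) allows us to assume that $\rho$ is regular. We then take $\varphi$ from Theorem 7, $T=\nabla\varphi$ and $\theta=\rho$. In case ii), $e^{-\varphi}$ is the Gaussian density and $T$ is the given Lipschitz map. In both cases $\rho=T\#(e^{-\varphi}dy)$ is centered, and $V(\theta|\nu_i)\le V(\rho|\nu_i)$. Write $\mathcal E=\mathcal E(\rho)$. If $\mathcal E=0$ then $\rho\in\mathcal B$, so we assume $\mathcal E>0$.

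Fix $s\in(0,1)$. Let $\pi_R$ be $e^{-\varphi}dy$ conditioned on the ball of radius $R$, and set
$$T_R=T-\int T\,d\pi_R,\qquad\rho_R=T_R\#\pi_R,\qquad g_i=S_{\rho_R}^{\nu_i}\circ T_R,\qquad f_i=\frac{1-s}{s}(T_R-g_i).$$
Then $\rho_R\to\rho$ in $W_2$ as $R\to\infty$. Each $f_i$ is continuous and centered under $\pi_R$, with norm $\frac{1-s}{s}\sqrt{V(\rho_R|\nu_i)}$. Theorem 5 gives a random measure $\mathbf m$, depending on $R$, with
$$\limsup_{R\to\infty}\mathbb E\dim\mathbf m\le30\,\mathcal E/s^2.\tag{4}$$

Draw $Y$ from $\mathbf m$, conditionally on $\mathbf m$, so that $Y\sim\pi_R$. Put $X=T_R(Y)$ and $Z=\mathbb E[X|\mathbf m]$. As in Eq. (2),
$$(1-s)Z=(1-s)\,\mathbb E[g_i(Y)|\mathbf m]+s\int f_i\,d\mathbf m.$$
This is a convex combination of two vectors dominated by $\nu_i$. By Lemma 1 a), the law of $(1-s)Z$ belongs to $\mathcal B$.

Let $\Delta_R=\mathbb E|X-Z|^2=\mathbb E\,\mathrm{Var}_{\mathbf m}(T)$. Since $X-Z$ and $Z$ are orthogonal in $L^2$, we have $\mathbb E|Z|^2=\mathrm{Var}(\rho_R)-\Delta_R$, and
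$$D(\rho_R)^2\le\Delta_R+s^2\,\mathrm{Var}(\rho_R),\qquad\max_{\mu\in\mathcal B}\mathrm{Var}(\mu)\ge(1-2s)\mathrm{Var}(\rho_R)-\Delta_R.\tag{5}$$

In case i), Lemma 2 and the Cauchy–Schwarz inequality give
$$\Delta_R^2\le\mathbb E\dim\mathbf m\cdot\int|\nabla^2\varphi|^2\,d\pi_R.$$
Let $R\to\infty$ in Eq. (5), using Eq. (4) and Theorem 7. We obtain
$$\frac{D(\rho)^2}{d}\le\frac{\sqrt{60\varepsilon}}{s}+s^2,\qquad\max_{\mu\in\mathcal B}\frac{\mathrm{Var}(\mu)}{d}\ge1-2s-\frac{\sqrt{60\varepsilon}}{s}.$$
Both bounds remain true for $s\ge1$, because $\delta_0\in\mathcal B$. In the first, $s=(15\varepsilon)^{1/6}$ gives $3(15\varepsilon)^{1/3}\le8\varepsilon^{1/3}$. In the second, $s=(15\varepsilon)^{1/4}$ gives a loss of $4(15\varepsilon)^{1/4}\le8\varepsilon^{1/4}$.

In case ii), Lemma 2 gives $\Delta_R\le L^2\,\mathbb E\dim\mathbf m$. Hence
$$D(\rho)^2\le30L^2\mathcal E/s^2+s^2\,\mathrm{Var}(\rho),$$
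again for every $s>0$. The minimum over $s$ is $2\sqrt{30}\,L\sqrt{\mathrm{Var}(\rho)\mathcal E}$, and $2\sqrt{30}<11$. ∎

*Proof of Corollary 1.* Write $\kappa$ as the law of $h(G)$, with $G$ standard normal, and fix $\delta\in(0,1)$. Condition $h$ on a sufficiently fine finite partition, then apply the Ornstein–Uhlenbeck semigroup for a short time. This gives a Lipschitz function $h_\delta$, with constant $L_\delta$, such that $\|h(G)-h_\delta(G)\|\le\delta$. Both operations are conditional expectations, so the law $\kappa_\delta$ of $h_\delta(G)$ satisfies $\kappa_\delta\le_c\kappa$.

Since $\delta<1$, we have $\kappa_\delta\ne\delta_0$. Conditioning on whether $h_\delta(G)>0$ shows that $\kappa_\delta$ dominates a centered law on two points $-a<0<b$. That law dominates every centered law on $[-a,b]$, and in particular a uniform law of some variance $\sigma_\delta^2>0$.

Convex order passes to products. We may therefore apply Theorem 3 ii) to $\kappa_\delta^{\otimes d}$, after dividing all vectors by $\sigma_\delta$. With Lemma 1 b) and $\varepsilon=\mathcal E(\kappa^{\otimes d})/d$, this gives
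$$D(\kappa_\delta^{\otimes d})^2\le11(L_\delta/\sigma_\delta)\,d\sqrt\varepsilon.$$
As $W_2^2(\kappa^{\otimes d},\kappa_\delta^{\otimes d})\le\delta^2d$, the claim holds with $\omega_\kappa(\varepsilon)=\inf_\delta\big(2\delta^2+22(L_\delta/\sigma_\delta)\sqrt\varepsilon\big)$. ∎

*Proof of Proposition 1.* i) Let $\rho=\nu_1$ be uniform on the $2d$ points $\pm\sqrt d\,e_j$, and let $\nu_2$ be its orthogonal projection onto $\{\sum_jx_j=0\}$. Then $\rho$ is isotropic and $\mathcal E(\rho)\le W_2^2(\rho,\nu_2)\le1$. By Lemma 1 d), a weak barycenter is carried by points $z$ with $\sum_j|z_j|\le\sqrt d$ and $\sum_jz_j=0$. Such points satisfy $\max_j|z_j|\le\sqrt d/2$, and hence $|z|^2\le d/2$. Thus $D(\rho)^2\ge(1-2^{-1/2})^2d\ge d/12$.

ii) Let $\nu_i$ be the projection of $\rho$ onto $\{x_i=0\}$ and apply Lemma 1 d).

iii) For large $\ell$, let $X=(X_1,X_2)$ have density proportional to $e^{-|x_1|}$ on the rhombus $\{|x_1|/\ell+|x_2|\le1\}$. Define the slabs
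$$K_\pm=\{\,|x_1/\ell\pm x_2/2|\le1-1/\ell\,\}.$$
On the rhombus, $|x_1/\ell\pm x_2/2|\le\frac12+\frac{|x_1|}{2\ell}\le1$. Therefore $\mathrm{dist}(X,K_\pm)\le2/\ell$, and this distance vanishes unless $|X_1|>\ell-2$. On the other hand, $K_+\cap K_-\subset\{|x_1|\le\ell-1\}$.

The variable $\ell-|X_1|$ has density proportional to $te^t$ on $[0,\ell]$. The events $\{|X_1|>\ell-2\}$ and $\{|X_1|>\ell-\frac12\}$ thus both have probability of order $\ell^{-1}e^{-\ell}$. Consequently,
$$\mathbb E\,\mathrm{dist}^2(X,K_\pm)\le C\ell^{-3}e^{-\ell},\qquad\mathbb E\,\mathrm{dist}^2(X,K_+\cap K_-)\ge c\,\ell^{-1}e^{-\ell}.$$

The covariance of $X$ tends to $\mathrm{diag}(2,1/3)$. Applying its inverse square root to $X$ and to the slabs makes $X$ isotropic and changes only the constants. Let $\rho$ be the resulting law, and take as inputs the laws of $P_{K_\pm}(X)$, which are centered by symmetry. Then $\mathcal E(\rho)\le C\ell^{-3}e^{-\ell}$, while Lemma 1 d) gives $D(\rho)^2\ge c\,\ell^{-1}e^{-\ell}$. In particular $\mathcal E(\rho)>0$. The claim follows because $t\log^2(1/t)$ is increasing near $0$. ∎

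*Proof of Theorem 4.* Sufficiency follows from Eq. (1) by scaling, the case $\sigma=0$ being trivial.

For necessity, let $X\sim\rho$ and let $u,w$ be unit vectors. Let $g,h:\mathbb R\to\mathbb R$ be nondecreasing and $\frac12$-Lipschitz, with $\xi=g(\langle u,X\rangle)$ and $\zeta=h(\langle w,X\rangle)$ centered. Take as inputs the laws of $X-\xi u$ and $X-\zeta w$. Then $\mathcal E(\rho)\le\alpha:=\mathbb E\xi^2+\mathbb E\zeta^2$. By assumption, $X$ can be coupled with a vector $Z$, dominated by both inputs, such that $\|X-Z\|^2\le\alpha$.

The map $r\mapsto r-g(r)$ is an increasing bi-Lipschitz bijection. Hence there is a convex $\phi$, with Lipschitz derivative, such that $\phi'(r-g(r))=g(r)$. Domination and convexity give
$$0\ge\mathbb E\phi(\langle u,Z\rangle)-\mathbb E\phi(\langle u,X\rangle-\xi)\ge\mathbb E\xi^2-\mathbb E\langle\xi u,X-Z\rangle.$$
Adding the corresponding inequality for $\zeta w$, we get
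$$\alpha\le\mathbb E\langle\xi u+\zeta w,X-Z\rangle\le\sqrt\alpha\,\big(\alpha+2\langle u,w\rangle\mathbb E\xi\zeta\big)^{1/2}.$$
It follows that
$$\langle u,w\rangle\,\mathrm{Cov}\big(g(\langle u,X\rangle),h(\langle w,X\rangle)\big)\ge0,\tag{6}$$
which is also clear if $\alpha=0$. By rescaling and adding constants, Eq. (6) holds for all nondecreasing Lipschitz $g,h$.

Let $v\perp u$ be a unit vector, take $w=v\cos t+u\sin t$, and let $t\to0$ from both sides. The covariance in Eq. (6) is continuous in $w$, so it vanishes at $w=v$. Every Lipschitz function is a difference of two nondecreasing Lipschitz functions. Hence $\langle u,X\rangle$ and $\langle v,X\rangle$ are independent for every orthonormal pair $u,v$.

This also applies to the pair $(u\pm v)/\sqrt2$. By the Kac–Bernstein theorem [18], two independent variables whose sum and difference are independent are Gaussian, possibly degenerate. All one-dimensional marginals of $X$ are therefore Gaussian. Its covariance $\Sigma$ satisfies $\langle\Sigma u,v\rangle=0$ whenever $u\perp v$, so $\Sigma$ is a multiple of the identity. ∎

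*Proof of Corollary 2.* Let $\mu\in\mathcal B$ attain $D(\rho)$, and let $(X,Z)$ be an optimal coupling of $\mu_k$ and $\mu$. By Lemma 1 a),
$$W_2(\mu_{k+1},\mu)\le\sum_i\lambda_i\|S_{\mu_k}^{\nu_i}(X)-Z\|\le W_2(\mu_k,\mu).$$
Thus $W_2(\mu_k,\rho)\le W_2(\mu_0,\rho)+2D(\rho)$. We conclude with Theorem 3 i), since $2\sqrt8<6$. ∎

*Proof of Corollary 3.* Let $\rho$ and $\nu_i$ be the laws of $X$ and $P_{K_i}(X)$. Then $V(\rho|\nu_i)\le\mathbb E\,\mathrm{dist}^2(X,K_i)$. By Lemma 1 d), every weak barycenter is carried by $\bigcap_iK_i$. The left-hand side is therefore at most $D(\rho)^2$, and Theorem 3 i) applies. ∎

## Appendix C. Proofs of Section 4

Write $a(m)$ and $A(m)$ for the mean and covariance of $m$. For a positive semidefinite $d\times d$ matrix $A$, set
$$\Psi(A)=\mathrm{tr}A-d-\log\det A\in[0,\infty].$$
If $m$ has compact support, then for any vector $u$ and small $|t|$, the *tilt*
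$$m^t=\big(1+t\langle u,x-a(m)\rangle\big)\,m$$
is a probability measure with mean $a(m)+tA(m)u$. Positive affine functions are log-concave, so tilting preserves both log-concavity and membership of $\mathcal L_\varphi$.

**Lemma 3.** *Let $m$ be a compactly supported log-concave distribution on $\mathbb R^d$ with invertible covariance $A$. Then*
$$\frac12\,\frac{d^2}{dt^2}\Big|_{t=0}\Big(24\,|a(m^t)|^2-\Psi(A(m^t))\Big)\ge25\,|Au|^2-5\langle Au,u\rangle.$$

*Proof.* Let $X\sim m$, $\xi=A^{-1/2}(X-a(m))$, $v=A^{1/2}u$ and $M=\mathbb E[\langle v,\xi\rangle\xi\xi^\top]$. Direct computation gives
$$A(m^t)=A^{1/2}\big(I+tM-t^2vv^\top\big)A^{1/2}.$$
The coefficients of $t^2$ in $|a(m^t)|^2$, in $-\mathrm{tr}A(m^t)$ and in $\log\det A(m^t)$ are respectively
$$|Au|^2,\qquad|Au|^2,\qquad-|v|^2-\tfrac12|M|^2.$$
By Theorem 6,
$$|M|^2=\mathrm{Cov}\big(\langle v,\xi\rangle,\langle M\xi,\xi\rangle\big)\le\sqrt8\,|v|\,|M|.$$
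Hence $|M|^2\le8|v|^2=8\langle Au,u\rangle$, and the claim follows. ∎

*Proof of Theorem 5.* Let $R$ be the radius of $K$, and put
$$\Gamma=\sum_i\big(\|f_i\|_{L^2(\pi)}+\sqrt{V(\theta|\nu_i)}\big)^2,\qquad c_0=\log5-\tfrac45>\tfrac45.$$
If $\Gamma=0$, every $f_i$ vanishes and we take $\mathbf m=\delta_Y$ with $Y\sim\pi$. Assume $\Gamma>0$.

We will prove the statement for compactly supported $\theta$ and any $\delta>0$, with the bound
$$\mathbb E\dim\mathbf m\le(24\,\Gamma+\delta R^2)/c_0.\tag{7}$$
This suffices because $24/c_0<30$. Indeed, a general $\theta$ can be conditioned on a large ball and made isotropic again, which changes $\Gamma$ arbitrarily little by Lemma 1 c).

*Step 1: an extremal decomposition.* Let $S_i=S_\theta^{\nu_i}$, and let $\mathcal L$ be the set of log-concave distributions carried by the support of $\theta$. Both $\mathcal L$ and $\mathcal L_\varphi$ are weakly compact. For $\mathcal L_\varphi$, this holds because $m\mapsto e^\varphi m/\int e^\varphi dm$ is a homeomorphism of $\mathcal P(K)$.

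Let $\mathcal Z$ be the set of tuples $z=(m_0,m_1,\dots,m_n)\in\mathcal L_\varphi\times\mathcal L^n$ such that
$$\int f_i\,dm_0=\int S_i\,dm_i,\qquad i=1,\dots,n.\tag{8}$$
The maps $f_i$ and $S_i$ are continuous, so $\mathcal Z$ is compact and metrisable. It contains $z_*=(\pi,\theta,\dots,\theta)$, for which both sides of Eq. (8) vanish.

Write $a_j=a(m_j)$ and $A_j=A(m_j)$, and define
$$\Phi(z)=\delta|a_0|^2+\sum_{i=1}^n\big(24\,|a_i|^2-\Psi(A_i)\big).$$
This function takes values in $[-\infty,\infty)$, is upper semicontinuous and is bounded above. The probability measures on $\mathcal Z$ with componentwise mean $z_*$ form a nonempty compact set. Choose one of them, $\mathbb P$, that maximises $\mathbb E\Phi$. Then
$$\mathbb E\Phi\ge\Phi(z_*)\ge0.\tag{9}$$
In particular, $\Phi$ is integrable and $A_1,\dots,A_n$ are almost surely invertible.

We take $\mathbf m=m_0$ under $\mathbb P$, so that $\mathbb E\,\mathbf m=\pi$. For convex $\phi$, Eq. (8) and Jensen's inequality give
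$$\mathbb E\,\phi\Big(\int f_i\,d\mathbf m\Big)\le\mathbb E\int\phi\circ S_i\,dm_i=\int\phi\circ S_i\,d\theta\le\int\phi\,d\nu_i.$$
This is the required domination. It remains to prove Eq. (7).

*Step 2: almost no tuple can be improved.* Call $z\in\mathcal Z$ *improvable* if $\Phi(z)>-\infty$ and there are $z^+,z^-\in\mathcal Z$ with
$$z=\tfrac12(z^++z^-),\qquad\Phi(z^+)+\Phi(z^-)>2\Phi(z).$$
The triples $(z,z^+,z^-)$ with these properties form a Borel subset of $\mathcal Z^3$. By the Jankov–von Neumann theorem [19, Theorem 18.1], the improvable tuples form a universally measurable set, on which $z^\pm$ can be chosen as universally measurable functions of $z$.

Suppose this set had positive probability. Replacing each of its points by $z^+$ or $z^-$, with equal probabilities, would preserve the mean $z_*$ and strictly increase $\mathbb E\Phi$. Hence it has probability zero.

*Step 3: a dimension count.* Fix $z$ with $\Phi(z)>-\infty$. For $i\ge1$, let $N_i$ be the number of eigenvalues of $A_i$ that are at most $1/5$. We claim that $z$ is improvable if $\dim m_0>\sum_iN_i$.

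Let $F_0$ be the range of $A_0$, which has dimension $\dim m_0$. For $i\ge1$, let $F_i$ be the span of the eigenvectors of $A_i$ with eigenvalue greater than $1/5$. Then
$$\dim(F_0\times F_1\times\dots\times F_n)=\dim m_0+nd-\sum_iN_i>nd.$$
This space therefore contains a nonzero solution $(u_0,\dots,u_n)$ of the $nd$ homogeneous linear equations
$$\int\langle u_0,y-a_0\rangle f_i(y)\,dm_0(y)=\int\langle u_i,x-a_i\rangle S_i(x)\,dm_i(x),\qquad i=1,\dots,n.$$

Tilt each $m_j$ in direction $u_j$, and let $z^t$ be the resulting tuple. The equations ensure that Eq. (8) is preserved. Thus $z^t\in\mathcal Z$ for small $|t|$, and $z=\frac12(z^t+z^{-t})$. By Lemma 3,
$$\frac12\,\frac{d^2}{dt^2}\Big|_{t=0}\Phi(z^t)\ge\delta|A_0u_0|^2+\sum_{i=1}^n\big(25\,|A_iu_i|^2-5\langle A_iu_i,u_i\rangle\big).$$
By the choice of the spaces $F_j$, each term is nonnegative, and it is positive when $u_j\ne0$. The second derivative is therefore positive, which proves the claim. Together with Step 2, it gives
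$$\dim m_0\le\sum_{i=1}^nN_i\qquad\mathbb P\text{-almost surely}.\tag{10}$$

*Step 4: the reserves have few small eigenvalues.* The function $t\mapsto t-1-\log t$ is nonnegative, and it is at least $c_0$ on $(0,1/5]$. Hence $c_0N_i\le\Psi(A_i)$. By Eqs. (9) and (10),
$$c_0\,\mathbb E\dim m_0\le\sum_i\mathbb E\Psi(A_i)\le\delta R^2+24\sum_i\mathbb E|a_i|^2.$$
Finally, Eq. (8) gives
$$a_i=\int f_i\,dm_0+\int\big(x-S_i(x)\big)\,dm_i(x).$$
Since $\mathbb Em_0=\pi$ and $\mathbb Em_i=\theta$, the inequalities of Minkowski and Jensen yield
$$\big(\mathbb E|a_i|^2\big)^{1/2}\le\|f_i\|_{L^2(\pi)}+\sqrt{V(\theta|\nu_i)}.$$
Thus $\sum_i\mathbb E|a_i|^2\le\Gamma$, which proves Eq. (7) and the theorem. ∎
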